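\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xt}{\widetilde{X}_i}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\wt}{\tilde{w}_i}
\newcommand{\pt}{\tilde{p}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of stability for LLE with\\
low-dimensional neighborhood representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally linear embedding (LLE) describes each data point by a vector
of weights on its neighbors. Goldberg and Ritov proved that these
weights are stable under noise, provided that they are computed from a
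low-rank approximation of the neighborhood. We give a short proof of
their theorem that needs only the singular value decomposition and the
Cauchy--Schwarz inequality. No perturbation theorem for eigenvalues or
for subspaces is used. The proof yields a smaller bound under weaker
assumptions, and an example shows that both this bound and the
permitted noise level are optimal up to absolute constants.
\end{abstract}

\section{Introduction}
Locally linear embedding (LLE), due to \citet{LLE}, is a method for
finding coordinates for high-dimensional data that lie near a
$d$-dimensional manifold. It selects neighbors for every point,
approximates the point by a weighted average of these neighbors, and
looks for a configuration in $\R^d$ that fits the same weights. The
last step sees the data only through the weights, so it matters how
the weights respond to noise.

\citet{GR08} observed that an arbitrarily small change in a
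neighborhood can change its LLE weights by a fixed amount. They
proposed to replace each neighborhood by its best rank-$d$
approximation before computing the weights. Their main theorem
(Theorem~5.1 there) says that in the resulting algorithm, now called
LDR-LLE, noise of size $\eps$ moves the weights by at most an explicit
multiple of $\eps$. This theorem is our subject. Their separate result
on the LLE objective function is not considered here.

Our proof rests on a choice of variable. We replace the $d$ leading
singular values of the neighborhood matrix by one and the others by
zero. The resulting \emph{whitened} neighborhood still determines the
weights, and it maximizes a linear function whose coefficients are the
data. Comparing the original maximizer with the perturbed one shows
that they are close, and the bound on the weights follows at once. We
obtain the theorem as stated, with its constants, and also a
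scale-invariant bound of optimal order.

The only earlier proof that we know is that of \citet{GR08}, whose
plan is retained in the supplement to \citet{GR12}. It passes to Gram
matrices and quotes two results from \citet{GVL}, one on eigenvalues
and one on the existence of a nearby invariant subspace. A chain of
numerical estimates then identifies this subspace with the one that
the algorithm uses, and further estimates track a basis for it. One
could shorten that proof by quoting a $\sin\Theta$ theorem
\citep{DK,Wedin,YWS}, but the main work would then lie in the
quotation. Written out, that route needs a bound for a Sylvester
equation, together with the inequality of Weyl or of Hoffman and
Wielandt to locate the perturbed spectrum. None of these steps occurs
below.

The closest work in method is that of \citet[Lemma~4.2 and
Corollary~4.1]{VuLei}, who control the eigenspaces of a symmetric
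matrix by the curvature of a linear function at its maximum. We take
this idea from them. Rectangular forms of their inequality were given
by \citet[Lemma~6.3]{GMZ} for matrices of rank $d$, and by \citet{WS}
for $d=1$. The form that we need is proved here in two displayed
lines. Using it in place of the symmetric form avoids Gram matrices,
and with them any dependence on the largest singular value. The
resulting estimate is an analogue, for a truncated decomposition, of
the bound of \citet{Li} on polar factors. Our contribution is the
reduction of the stability theorem to this one inequality, and the
optimal bound that results. For the different question of large-sample
behavior, see \citet{WuWu} on LLE and \citet{Malik} on LDR-LLE.

Section~\ref{sec:description} defines the weights,
Section~\ref{sec:theory} states the results, and
Section~\ref{sec:examples} tests them on two examples. Complete proofs
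are in the Appendix.

\section{Description of LDR-LLE}\label{sec:description}
Fix a data point $x_i\in\R^D$ with neighbors $\eta_1,\ldots,\eta_K$,
and a dimension $d$ with $1\le d\le D$ and $d<K$. The differences
$\eta_j-x_i$ form the rows of a $K\times D$ matrix $X_i$. Take a
singular value decomposition (SVD)
\[
X_i=ULV'=\sum_{j=1}^{m}\lambda_j u_jv_j'\,,\qquad m=\min(K,D)\,,
\]
where $U=(u_1,\ldots,u_K)$ and $V=(v_1,\ldots,v_D)$ are orthogonal,
$\lambda_1\ge\cdots\ge\lambda_m\ge0$, and a prime denotes
transposition. Set $\lambda_j=0$ for $j>m$. Let $U_1$ and $V_1$
consist of the first $d$ columns of $U$ and $V$, and let
$\one=(1,\ldots,1)'\in\R^K$.

LDR-LLE differs from LLE only in its choice of weights. Its weight
vector $w_i$ is the shortest vector $w$ that satisfies
\begin{equation}\label{eq:constraints}
w\in\operatorname{span}\{u_{d+1},\ldots,u_K\}\,,\qquad w'\one=1\,.
\end{equation}
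Define the whitened neighborhood $F$ and the vector $p$ by
\begin{equation}\label{eq:Fp}
F=U_1V_1'=\sum_{j\le d}u_jv_j'\,,\qquad p=\one-FF'\one\,.
\end{equation}
The spectral and Frobenius norms of $F$ are $\|F\|_2=1$ and
$\|F\|_F=\sqrt d$. Since $FF'=U_1U_1'$, the vector $p$ is the
orthogonal projection of $\one$ on the span in~\eqref{eq:constraints}.
In this notation, the formula of \citet{GR08} for the weights reads as
follows.

\begin{lem}\label{lem:w}
The weight vector exists if and only if $p\ne0$, and then
$w_i=p/\|p\|^2$.
\end{lem}
For completeness, a two-line proof is included in
Appendix~\ref{ap:lem}.

\section{Theoretical results}\label{sec:theory}
We first state the bound that our argument gives, and then the theorem
of Goldberg and Ritov, which it contains. Throughout,
\[
\Xt=X_i+\eps E_i\,,\qquad \|E_i\|_F=1\,,\qquad \eps>0\,,
\]
and a tilde marks a quantity computed from an arbitrary SVD of $\Xt$.
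We write $\gamma=\lambda_d-\lambda_{d+1}$ for the gap of the
unperturbed neighborhood.

\citet{GR08} make two assumptions, which are needed only at the point
$x_i$.
\begin{enumerate}
\item[(A1)] $\lambda_{d+1}<\min\{\lambda_d^2,\ \lambda_d/72\}$.
\item[(A2)] $\frac1K\one'U_1U_1'\one<\alpha$, where $\alpha<1$.
\end{enumerate}
Assumption (A2) is the same as $\|p\|^2>K(1-\alpha)$, so it keeps the
denominator in Lemma~\ref{lem:w} away from zero. In place of (A1) we
need only a positive gap.

\begin{thm}\label{thm:main}
Suppose that (A2) holds and that $0<\eps\le\gamma\sqrt{1-\alpha}/8$.
Then $w_i$ and $\wt$ exist, and
\[
\|w_i-\wt\|<\frac{8\eps}{\sqrt K\,\gamma\,(1-\alpha)}\,.
\]
\end{thm}
The proof is in Appendix~\ref{ap:main}.

\begin{cor}[{\citealp[Theorem~5.1]{GR08}}]\label{cor:GR}
Suppose that (A1) and (A2) hold, that $\lambda_1<1$, and that
$\eps<\min\{\lambda_d^4/72,\ \lambda_d^2(1-\alpha)/72\}$. Then
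\[
\|w_i-\wt\|<\frac{20\eps}{\lambda_d^2(1-\alpha)}\,.
\]
\end{cor}
The constants are compared in Appendix~\ref{ap:cor}.

Theorem~\ref{thm:main} involves the noise only through the ratio
$\eps/\gamma$. Like the weights themselves, it is therefore unaffected
by a change of units. It also gains a factor $1/\sqrt K$, and it does
not require the conditions $\lambda_1<1$,
$\lambda_{d+1}<\lambda_d^2$ or $\eps<\lambda_d^4/72$.

\section{Examples}\label{sec:examples}
The two examples below are computed exactly. Neither is used in the
proofs.

The first is the test case of \citet{GR08}, a point of a square grid
with its four neighbors. Here $K=4$, $d=2$,
$\lambda_1=\lambda_2=\gamma$ and $U_1'\one=0$, so we may let $\alpha$
tend to zero. If $\gamma<1$, Corollary~\ref{cor:GR} gives
$\|w_i-\wt\|\le20\eps/\gamma^2$ for $\eps<\gamma^4/72$.
Theorem~\ref{thm:main} gives $\|w_i-\wt\|\le4\eps/\gamma$ for
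$\eps<\gamma/8$.

The second example shows that only the constants in
Theorem~\ref{thm:main} can be improved. Take any $K,D>d$, any singular
values with $\gamma>0$, and any $\phi\in[0,\pi/2)$. Choose $U$ so that
\[
\one=\sqrt K\,(\sin\phi\;u_d+\cos\phi\;u_{d+1})\,.
\]
Then (A2) holds whenever $0<1-\alpha<\cos^2\phi$. Form $\Xt$ by the
rotation
\[
\tilde u_d=\cos\theta\;u_d+\sin\theta\;u_{d+1}\,,\qquad
\tilde u_{d+1}=-\sin\theta\;u_d+\cos\theta\;u_{d+1}\,,
\]
together with the same rotation of $v_d,v_{d+1}$, leaving the rest of
the SVD unchanged. Let $0<\theta<\pi/2-\phi$. The only nonzero block
of $U'(\Xt-X_i)V$ is
\[
\gamma\sin\theta
\begin{pmatrix}-\sin\theta&\cos\theta\\ \cos\theta&\sin\theta\end{pmatrix},
\qquad\text{so}\qquad \eps=\sqrt2\,\gamma\sin\theta\,.
\]
With the unit vector $n=\cos\phi\;u_d-\sin\phi\;u_{d+1}$,
Lemma~\ref{lem:w} gives
\[
w_i=\frac{\one}{K}-\frac{\tan\phi}{\sqrt K}\,n\,,\qquad
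\wt=\frac{\one}{K}-\frac{\tan(\phi+\theta)}{\sqrt K}\,n\,.
\]
Therefore
\[
\|w_i-\wt\|=\frac{\sin\theta}{\sqrt K\cos\phi\,\cos(\phi+\theta)}
>\frac{1}{\sqrt2}\cdot\frac{\eps}{\sqrt K\,\gamma\cos^2\phi}\,.
\]
As $1-\alpha$ approaches $\cos^2\phi$, this matches
Theorem~\ref{thm:main} up to the factor $8\sqrt2$. At
$\theta=\pi/2-\phi$ we have $\eps=\sqrt2\,\gamma\cos\phi$ and $\pt=0$,
so the perturbed weights do not exist. Thus the permitted noise level
also has the right order.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:w}}\label{ap:lem}
\begin{proof}
If $w$ satisfies~\eqref{eq:constraints}, then
$1=w'\one=w'p\le\|w\|\,\|p\|$. This forces $p\ne0$, and equality holds
only for $w=p/\|p\|^2$. When $p\ne0$, this vector does
satisfy~\eqref{eq:constraints}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
\begin{proof}
We first bound $\delta=\|F-\Ft\|_F$, and then pass to the weights.
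Write $\ip AB=\operatorname{trace}(A'B)$.

\medskip\noindent\emph{Step 1: the whitened neighborhoods are close.}
For $j\le m$, put $t_j=u_j'\Ft v_j=(\Ut_1'u_j)'(\Vt_1'v_j)$. By
Cauchy--Schwarz, $|t_j|\le1$ and
$\sum_j|t_j|\le\|\Ut_1'U\|_F\,\|\Vt_1'V\|_F=d$. Hence
\[
\frac{\delta^2}{2}=d-\ip{F}{\Ft}=\sum_{j\le d}(1-t_j)\ \ge\ \sum_{j>d}|t_j|\,,
\]
and so
\begin{equation}\label{eq:curvature}
\ip{X_i}{F-\Ft}=\sum_{j\le d}\lambda_j(1-t_j)-\sum_{j>d}\lambda_jt_j
\ \ge\ (\lambda_d-\lambda_{d+1})\,\frac{\delta^2}{2}\,.
\end{equation}
No assumption on the two matrices has been used. We may therefore
exchange them, which gives $\ip{\Xt}{\Ft-F}\ge0$. Adding this
to~\eqref{eq:curvature}, we get
\begin{equation}\label{eq:delta}
\frac{\gamma\delta^2}{2}\le\ip{X_i-\Xt}{F-\Ft}\le\eps\delta\,,
\qquad\text{and thus}\qquad \delta\le\frac{2\eps}{\gamma}\,.
\end{equation}

\medskip\noindent\emph{Step 2: the weights are close.}
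By~\eqref{eq:Fp}, $\pt-p=(F-\Ft)F'\one+\Ft(F-\Ft)'\one$. Using
$\|F\|_2=\|\Ft\|_2=1$, then \eqref{eq:delta}, the bound on $\eps$, and
(A2), we find
\[
\|p-\pt\|\le2\sqrt K\,\delta\le\frac{4\sqrt K\,\eps}{\gamma}
\le\frac{\sqrt{K(1-\alpha)}}{2}<\frac{\|p\|}{2}\,.
\]
In particular $\|\pt\|>\|p\|/2>0$. By Lemma~\ref{lem:w}, both weight
vectors exist, and
\[
\|w_i-\wt\|=\left\|\frac{p}{\|p\|^2}-\frac{\pt}{\|\pt\|^2}\right\|
=\frac{\|p-\pt\|}{\|p\|\,\|\pt\|}
\le\frac{8\sqrt K\,\eps}{\gamma\,\|p\|^2}
<\frac{8\eps}{\sqrt K\,\gamma\,(1-\alpha)}\,.
\]
The second equality is the classical distance formula for inversion in
the unit sphere: the square of either side is
$(\|p\|^2-2p'\pt+\|\pt\|^2)/(\|p\|^2\|\pt\|^2)$.
\end{proof}

\noindent\emph{Remark.} The expansion of $\|w_i-\wt\|^2$ in the last
line also appears in \citet{GR08}. Our proof applies to every SVD of
$\Xt$, so it does not need $\wt$ to be unique. Uniqueness nevertheless
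follows. If $\tilde\lambda_d=\tilde\lambda_{d+1}$, exchanging
$\tilde u_d$ with $\tilde u_{d+1}$ (and $\tilde v_d$ with
$\tilde v_{d+1}$, when $D>d$) gives a second SVD. The two matrices
$\Ft$ are then $\sqrt2$ apart in Frobenius norm, whereas
\eqref{eq:delta} places both within $1/4$ of $F$. Hence
$\tilde\lambda_d>\tilde\lambda_{d+1}$, and $\wt$ does not depend on
the choice of SVD.

\subsection{Proof of Corollary~\ref{cor:GR}}\label{ap:cor}
\begin{proof}
By (A1) and $0<\lambda_d\le\lambda_1<1$, we have
$\gamma>\frac{71}{72}\lambda_d>\lambda_d^2/2$. By (A2),
$0<1-\alpha<1$. Hence
$\eps<\lambda_d^2(1-\alpha)/72<\gamma\sqrt{1-\alpha}/8$, and
Theorem~\ref{thm:main} gives
\[
\|w_i-\wt\|<\frac{16\eps}{\sqrt K\,\lambda_d^2(1-\alpha)}
<\frac{20\eps}{\lambda_d^2(1-\alpha)}\,.\qedhere
\]
\end{proof}

\end{document}
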